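\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathsf{D}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\Pe}[1]{P_{\varepsilon,#1}^{(M)}}

\begin{document}

\title{A One-Particle Proof of the First- and Last-Arrival Diversity Gains
in Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a timing channel in which $M$ particles are released together
at one of two equally likely times, $0$ or $\Delta$, and reach the receiver
after independent, identically distributed delays. For smooth unimodal delay
densities on $(0,\tau)$ with distribution function $F$, Murin, Farsad,
Chowdhury, and Goldsmith showed that the optimal detectors based on the first
arrival (FA) and on the last arrival (LA) have error exponents, or diversity
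gains, $-\log(1-F(\Delta))$ and $-\log F(\tau-\Delta)$. Their theorems also
assume that the density of the observed arrival is unimodal for all large
$M$. We give a shorter proof that requires only that the delay density be
positive on its supporting interval. The proof rests on one observation: when
all the other particles are late, the FA detector has to decide from a
\emph{single} particle. The LA formula follows by reversing time. Under the
same assumption, we show that observing the first and last $o(M)$ arrivals
gives exactly the larger of the two gains.
\end{abstract}

\section{Introduction}

In a molecular timing channel, a symbol is conveyed by the moment at which
particles are released. Each particle reaches the receiver after a random
delay, which acts as additive noise. Standard models for this delay include
the L\'evy law for free diffusion \cite{levy}, the inverse Gaussian (IG) law
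for diffusion with drift \cite{sri}, and the exponential law \cite{rose}.
Releasing $M$ particles at once gives the receiver $M$ noisy copies of the
release time. The exponential rate at which the probability of error decays
with $M$ is called the \emph{system diversity gain} \cite{conf,main}.

The maximum-likelihood (ML) detector uses every arrival time. A cheaper
receiver keeps only the first arrival (FA) or the last arrival (LA). The
central result of Murin, Farsad, Chowdhury, and Goldsmith
\cite[Thms.~2 and~4]{main} determines the gains of these two receivers. For
equiprobable release times $0$ and $\Delta$, and a delay supported on
$(0,\tau)$ with distribution function $F$, it states that
\begin{equation}
 \D_{\FA}=-\log(1-F(\Delta)),\quad \D_{\LA}=-\log F(\tau-\Delta).
 \label{eq:known}
\end{equation}
The delay density is there assumed to be differentiable and unimodal, and the
density of the first (last) arrival is assumed to be unimodal for all large
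$M$. The FA formula appeared earlier in \cite[Thm.~2]{conf}, and the L\'evy
case is treated in \cite[Sec.~V]{levy}.

The shortest earlier proof that we know is the one in \cite{conf,main}, whose
authors credit A.~Montanari with simplifying it. It begins by using
unimodality to show that the optimal rule is a threshold test
\cite[Prop.~2]{main}. It then invokes the extreme value theorem to show that
the threshold tends to $\Delta$, and ends with a Taylor expansion of the
logarithm of a tail probability. A parallel argument handles the LA detector.
To apply the result to L\'evy or IG noise, the unimodality hypothesis is
verified through two lemmas and explicit derivative computations
\cite[Apps.~A--C]{main}.

In this work we prove \eqref{eq:known} \emph{without determining the optimal
rule}. Fix $t$ slightly larger than $\Delta$. With probability
$(1-F(t))^{M-1}$, particles $2,\dots,M$ all have delay greater than $t$. An
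arrival before $t$ is then the arrival of particle~1, and any decision based
on that particle is wrong with a probability bounded below independently of
$M$. This observation replaces all the steps listed above. It needs no
unimodality or smoothness, only a delay density that is positive on an
interval and zero elsewhere. In particular, there is nothing further to verify
for the standard noise laws. With several particles in place of one, the same
argument gives the gain of detectors that use $o(M)$ extreme arrivals, a class
of receivers suggested but not analyzed in \cite[Remark~6]{main}.

Several ingredients are borrowed. Our upper bound on the probability of error
is the one in \cite[eq.~(13)]{main}. Bounding a testing error from below by
the overlap of two densities is classical \cite[Ch.~2]{tsy}, and restricting
to an event on which the problem becomes simpler is in the spirit of
genie-aided bounds \cite{forney}. Passing between minima and maxima by
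reflection is standard. It is used, for instance, in \cite{dos}, which
compares the information in order statistics under a monotone likelihood ratio
assumption. The contribution here is the reduction to one particle. We do not
revisit the linear detector or the numerical comparisons of \cite{main}.

Section~\ref{sec:model} describes the channel. Section~\ref{sec:order}
contains the results and their proofs; the proof of the main result,
Theorem~\ref{thm:FA}, depends on no other statement.
Section~\ref{sec:examples} treats specific densities, and
Section~\ref{sec:conc} concludes.

\textbf{\textit{Notation:}} The delay has density $f$ and distribution
function $F$, and $\Fb\triangleq1-F$. We set $F(-\infty)=0$ and $F(\infty)=1$,
so that $F$ is continuous on $[-\infty,\infty]$. Logarithms are natural, and
$-\log0=\infty$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

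Fix $\Delta>0$, and let the release time $X$ be uniform on $\{0,\Delta\}$. The
arrival times are
\begin{equation}
 Y_m=X+Z_m,\qquad m=1,\dots,M, \label{eq:channel}
\end{equation}
where the delays $Z_m$ are independent of each other and of $X$, with common
density $f$. Let $Y_{\FA}\triangleq\min_mY_m$ and
$Y_{\LA}\triangleq\max_mY_m$.

The FA detector is the ML rule based on $Y_{\FA}$. Since the symbols are
equally likely, its probability of error $\Pe{\FA}$ is the smallest among all
rules that see only $Y_{\FA}$. The LA detector, based on $Y_{\LA}$, and the ML
detector, based on all arrivals, are defined in the same way. A detector with
probability of error $P_\varepsilon^{(M)}$ has diversity gain
\begin{equation}
 \D\triangleq-\log\lim_{M\to\infty}\big(P_\varepsilon^{(M)}\big)^{1/M}.
\end{equation}
The existence of this limit is part of each claim about $\D$ below.

\subsection{The Random Propagation Model}

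Throughout the paper we make one assumption on the noise:
\begin{equation}
 f>0\ \text{on } (a,b),\qquad f=0\ \text{elsewhere}, \label{eq:support}
\end{equation}
for some $-\infty\le a<b\le\infty$.

\begin{remark}[Relation to the earlier model]
The set on which a unimodal density is positive is an interval. Hence
\eqref{eq:support} covers every density considered in \cite{main}, and
\eqref{eq:known} corresponds to $(a,b)=(0,\tau)$ with $\tau\le\infty$. We
allow $a<0$ so that the model is preserved when time is reversed.
\end{remark}

\section{Detection Based on Order Statistics}\label{sec:order}

\subsection{The FA Detector}

We begin with the main result.

\begin{theorem}\label{thm:FA}
Under \eqref{eq:support}, $\D_{\FA}=-\log\Fb(a+\Delta)$.
\end{theorem}

\begin{IEEEproof}
The rule that decides $\Delta$ if and only if $Y_{\FA}>a+\Delta$ errs only
when $X=0$ and all $M$ delays exceed $a+\Delta$. Thus
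\begin{equation}
 \Pe{\FA}\le\tfrac12\Fb(a+\Delta)^M. \label{eq:upper}
\end{equation}
If $a+\Delta\ge b$, this bound is zero and we are done.

Otherwise, fix $t\in(a+\Delta,b)$ and let $\phi$ be the FA decision rule. If
$Y_1\le t$ and $Z_2,\dots,Z_M>t$, then $Y_{\FA}=Y_1$, because $X\ge0$. Since
$Z_2,\dots,Z_M$ are independent of $(X,Y_1)$,
\begin{align}
 \Pe{\FA}&\ge\Fb(t)^{M-1}\Pr\{\phi(Y_1)\ne X,\ Y_1\le t\}\nonumber\\
 &\ge\Fb(t)^{M-1}\cdot\frac12\int_{-\infty}^{t}
   \min\{f(y),f(y-\Delta)\}\,dy. \label{eq:lower}
\end{align}
The second inequality holds because, at each $y$, the decision $\phi(y)$ is
wrong for one of the two symbols. The integral does not depend on $M$, and it
is positive since both densities are positive on $(a+\Delta,t)$. Taking $M$th
roots in \eqref{eq:upper} and \eqref{eq:lower}, we see that every limit point
of $(\Pe{\FA})^{1/M}$ lies between $\Fb(t)$ and $\Fb(a+\Delta)$. Now let
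$t\downarrow a+\Delta$.
\end{IEEEproof}

Setting $a=0$ gives \cite[Thm.~2]{main}. The proof also shows that the fixed
threshold $a+\Delta$ attains the gain.

\begin{remark}[The omitted hypothesis can fail]
The density of the first arrival need not be unimodal for any $M\ge2$, even if
$f$ is differentiable and unimodal. Take $f(z)=\int_0^zv\sin^2(1/v)\,dv$ for
$0<z\le1/\pi$, and extend it to a differentiable unimodal probability density
on $(0,\infty)$. The density of $\min_mZ_m$ is $Mf\Fb^{M-1}$, and its
derivative has the sign of $f'\Fb-(M-1)f^2$. This is negative at $z=1/(n\pi)$
for every integer $n\ge1$. Since $f(z)\le z^2/2$ near zero, it is positive at
$z=1/((n+\frac12)\pi)$ for all large $n$. Theorem~\ref{thm:FA} applies to this
noise, whereas \cite[Thm.~2]{main} does not.
\end{remark}

The remaining results use the second inequality in \eqref{eq:lower} for
several particles. Let
\[
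 h(y)\triangleq\min\{f(y),f(y-\Delta)\}.
\]
Both likelihoods of $(y_1,\dots,y_n)$ are at least $\prod_mh(y_m)$, and any
decision $\psi(y_1,\dots,y_n)$ is wrong for one of the two symbols. Hence, for
every rule $\psi$ and all intervals $\mathcal A_1,\dots,\mathcal A_n$,
\begin{multline}
 \Pr\{\psi(Y_1,\dots,Y_n)\ne X,\ Y_m\in\mathcal A_m\text{ for all }m\le n\}\\
 \ge\frac12\prod_{m=1}^n\int_{\mathcal A_m}h(y)\,dy. \label{eq:product}
\end{multline}
As a first use, we recover the equivalence of the FA and ML detectors for
decreasing densities \cite[Thm.~3]{main}.

\begin{theorem}\label{thm:monotone}
Under \eqref{eq:support}, if $f$ is nonincreasing on $(a,b)$, then
$\Pe{\FA}=\Pe{\ML}=\frac12\Fb(a+\Delta)^M$ for every $M$.
\end{theorem}

\begin{IEEEproof}
Here $h(y)=f(y)$ for $y>a+\Delta$, and $h(y)=0$ otherwise. Applying
\eqref{eq:product} with $n=M$ and every $\mathcal A_m$ equal to the real line
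gives $\Pe{\ML}\ge\frac12\Fb(a+\Delta)^M$. Combine this with
$\Pe{\ML}\le\Pe{\FA}$ and \eqref{eq:upper}.
\end{IEEEproof}

\subsection{The LA Detector}

The LA detector requires no separate analysis.

\begin{theorem}\label{thm:LA}
Under \eqref{eq:support}, $\D_{\LA}=-\log F(b-\Delta)$. If, in addition, $f$
is nondecreasing on $(a,b)$, then
$\Pe{\LA}=\Pe{\ML}=\frac12F(b-\Delta)^M$ for every $M$.
\end{theorem}

\begin{IEEEproof}
Write $\Delta-Y_m=(\Delta-X)+(-Z_m)$. This is again the channel
\eqref{eq:channel}, with noise satisfying \eqref{eq:support} on $(-b,-a)$, and
its first arrival is $\Delta-Y_{\LA}$. Apply Theorems~\ref{thm:FA}
and~\ref{thm:monotone}, noting that $\Pr\{-Z_1>-b+\Delta\}=F(b-\Delta)$.
\end{IEEEproof}

Setting $b=\tau$ gives \cite[Thms.~4 and~5]{main}. This includes
$\tau=\infty$, for which $\D_{\LA}=0$.

\subsection{Comparing the FA and LA Detectors}

In \cite{main} it is proposed to use whichever of the two detectors has the
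larger gain. The next theorem shows that a receiver limited to $o(M)$ extreme
arrivals cannot achieve a larger gain than this choice.

\begin{theorem}\label{thm:extremes}
Assume \eqref{eq:support}, and let $k=k(M)\ge1$ satisfy $k/M\to0$. The ML rule
based on the first $k$ arrival times has gain $\D_{\FA}$, the one based on the
last $k$ has gain $\D_{\LA}$, and the one based on both sets has gain
$\max\{\D_{\FA},\D_{\LA}\}$.
\end{theorem}

\begin{IEEEproof}
Extra observations cannot increase the optimal probability of error. We
therefore need only lower bounds on it, and we may assume that $a+\Delta<b$
and $2k\le M$. Fix $a+\Delta<t<u<b$. The numbers $c=\int_{-\infty}^th$ and
$c'=\int_u^\infty h$ are positive.

If $Y_1,\dots,Y_k\le t$ and $Z_{k+1},\dots,Z_M>t$, then the first $k$ arrivals
are those of particles $1,\dots,k$. By independence and \eqref{eq:product},
any rule based on the first $k$ arrivals errs with probability at least
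$\frac12c^k\Fb(t)^{M-k}$. Taking $M$th roots and letting $M\to\infty$ and then
$t\downarrow a+\Delta$ proves the first claim. The second follows by the
reflection used for Theorem~\ref{thm:LA}.

For the third claim, consider the event that particles $1,\dots,k$ arrive by
time $t$, particles $k+1,\dots,2k$ arrive after $u$, and all the others arrive
in $(t,u)$. On this event the decision is a function of $Y_1,\dots,Y_{2k}$.
Given these arrivals and $X$, the other particles fall in $(t,u)$
independently, each with probability at least
\[
 q=\min\{F(u)-F(t),\ F(u-\Delta)-F(t-\Delta)\}>0.
\]
By \eqref{eq:product}, the probability of error is at least
$\frac12(cc')^kq^{M-2k}$, whose $M$th root tends to $q$. Finally,
$q\to\min\{\Fb(a+\Delta),F(b-\Delta)\}$ as $t\downarrow a+\Delta$ and
$u\uparrow b$.
\end{IEEEproof}

\section{Specific Densities}\label{sec:examples}

The following values agree with \cite{main}. In each case \eqref{eq:support}
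holds by inspection, with $a=0$ and $b=\tau$.

\subsection{Densities With $\tau=\infty$}

For all such densities $\D_{\LA}=0$. Exponential noise with rate $\lambda$ has
$\D_{\FA}=\D_{\ML}=\lambda\Delta$, by Theorem~\ref{thm:monotone}. L\'evy noise
with location $0$ and scale $\sigma$ has
$\D_{\FA}=-\log\operatorname{erf}\big(\sqrt{\sigma/(2\Delta)}\big)$. For IG
noise, $\D_{\FA}=-\log\Fb(\Delta)$ with $\Fb$ the IG survival function.

\subsection{Densities With $\tau<\infty$}

Let $\Delta<\tau$. Uniform noise on $(0,\tau)$ has
$\D_{\FA}=\D_{\LA}=\D_{\ML}=\log\frac{\tau}{\tau-\Delta}$. If a L\'evy or IG
law with distribution function $G$ is conditioned to lie in $(0,\tau)$, then
\[
 \D_{\FA}=\log\frac{G(\tau)}{G(\tau)-G(\Delta)},\qquad
 \D_{\LA}=\log\frac{G(\tau)}{G(\tau-\Delta)}.
\]

\section{Conclusion}\label{sec:conc}

For equiprobable binary signaling with independent delays whose common density
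is positive on an interval and zero elsewhere, the FA diversity gain follows
from two elementary bounds. A fixed threshold gives the upper bound on the
probability of error, and making all particles but one late gives the lower
bound. Reversing time yields the LA gain. This proves the formulas of
\cite{main} without their smoothness and unimodality hypotheses. In the same
setting, a gain above $\max\{\D_{\FA},\D_{\LA}\}$ cannot be obtained from the
first and last $o(M)$ arrivals.

\end{document}
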